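# The Statistical Price of Global Model Appeal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global model appeals to a client if it beats the model that the client would train alone. We ask what share of the best possible appeal a server can guarantee from data. We study $M$ clients estimating Gaussian means in $\mathbb R^d$, with equal sample sizes and known isotropic noise, and compare with the best fixed model chosen knowing the means. For large $d$, the optimal approximation ratio in the worst case over $M$ is $(32/27)^{d/4}$, up to factors polynomial in $d$. The lower bound holds for $M\ge d^{d/2}$ and for every algorithm, even one that sees all the data. The matching algorithm, which is not computationally efficient, scans the data with a Bessel function. The ratio is not monotone in the dimension: it is at least $M^{1/8-o(1)}$ when $\log M\ll d\le M^{o(1)}$, and at most an absolute constant when $d\ge M^2\log M$.

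## 1 Introduction

In federated learning (FL), a server fits one model to data held by many clients. A client has little reason to adopt this model unless it improves on the client's own. Cho, Jhunjhunwala, Li, Smith and Joshi [1] call the fraction of satisfied clients the *global model appeal* (GM-Appeal). They propose MaxFL, which optimizes a sigmoid surrogate for it.

Their convergence theorem concerns the surrogate. Their guarantee on appeal itself [1, Theorem A.1] concerns two clients estimating scalar Gaussian means. If the empirical means have variance $\gamma^2$, it gives every local minimum of the MaxFL objective an expected GM-Appeal of at least $e^{-1/\gamma^2}/16$. MaxFL thus secures a fixed share of the best possible appeal under any heterogeneity, whereas averaging does not.

Two questions follow. (1) How large a share can any algorithm secure with many clients and many parameters? (2) What kind of algorithm secures it? We study both in the same Gaussian model, extended to $M$ clients in $\mathbb R^d$ with equal sample sizes and known isotropic noise. Write

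$$\Lambda_d:=(32/27)^{d/4}\approx1.0434^d .$$

Our results are the following.

- For large $d$ and $M\ge d^{d/2}$, every algorithm loses a factor $\Lambda_d/\mathrm{poly}(d)$ on some instance (Theorem 2.1).
- For large $d$, one algorithm loses at most $\mathrm{poly}(d)\,\Lambda_d$, for every $M$ and every instance (Theorem 3.1). The base $(32/27)^{1/4}$ is therefore exact.
- A large loss does not require exponentially many clients. It is at least $M^{1/8-o(1)}$ when $\log M\ll d\le M^{o(1)}$ (Theorem 2.1).
- The loss falls to an absolute constant when $d\ge M^2\log M$ (Theorem 3.2).

We know of no earlier lower bound on this ratio for arbitrary algorithms, and of no earlier upper bound independent of $M$. Section 4 discusses related work, and the appendices contain all proofs.

## 2 Problem Formulation

Client $k\in[M]$ has an unknown mean $\theta_k\in\mathbb R^d$ and true loss $f_k(w)=\|w-\theta_k\|^2$. Its solo-trained model is its empirical mean $X_k\sim\mathcal N(\theta_k,\gamma^2I)$, and its requirement is $\rho_k=f_k(X_k)$. Clients are independent and $\gamma$ is known. After rescaling,

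$$X_k=\theta_k+Z_k,\qquad Z_k\sim\mathcal N(0,I_d).$$

The number of clients to which $w$ appeals, which is $M$ times its GM-Appeal, is

$$A(w)=\sum_{k=1}^M\mathbb I\{\|w-\theta_k\|<\|Z_k\|\}.$$

**What the Server Knows.** An algorithm is any randomized function $\widehat w$ of $X_1,\dots,X_M$. By sufficiency, this covers a server that receives all raw samples. The server does not observe $\rho_k$, which depends on $\theta_k$. In the mean estimation example of [1], MaxFL minimizes $\sum_k\sigma(\|w-X_k\|^2)$ for the sigmoid $\sigma$, so it is such an algorithm.

**Definition 1 (Price of Appeal).** Let $g(\theta)=\mathbb P(\|Z\|>\|\theta\|)$ for $Z\sim\mathcal N(0,I_d)$. Define

$$\mathrm{OPT}=\max_{w}\mathbb E A(w)=\max_w\sum_k g(\theta_k-w),\qquad 
R(M,d)=\inf_{\widehat w}\ \sup_{\theta_1,\dots,\theta_M}\frac{\mathrm{OPT}}{\mathbb EA(\widehat w)} .$$

Note that $1\le\mathrm{OPT}\le M$. Throughout, $c$ and $C$ denote positive absolute constants.

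### 2.1 Why Measure a Ratio

When the means are far apart, no model appeals to more than one client. A heterogeneity-free guarantee on GM-Appeal itself therefore cannot exceed $1/M$. The guarantee of [1] extends meaningfully as a ratio: for $M=2$ and $d=1$, it puts MaxFL within a factor $16e^{1/\gamma^2}$ of OPT.

### 2.2 A Limit for Every Algorithm

**Theorem 2.1 (Lower Bounds).**

i) For all sufficiently large $d$ and all $M\ge d^{d/2}$, we have $R(M,d)\ge c\,\Lambda_d/(d^{5/2}\log d)$.

ii) If $d\to\infty$ and $(\log M)/d\to\infty$, then $R(M,d)\ge\Lambda_d^{1-o(1)}$.

iii) If $M\to\infty$ and $d/\log M\to\infty$, then $R(M,d)\ge M^{1/8-o(1)}d^{-3/2}$.

The hard instance consists of many distant groups, each too dispersed for one model to satisfy many of its members. One group also contains a tighter subpopulation. That subpopulation is too small to be located from the data, yet a model at its center would satisfy many clients. The proof is in Appendix A.

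## 3 Proposed Solver

The solver chooses at random between two rules. The *cell rule* looks for many empirical means in one tiny cube. The *scan rule* maximizes a signed score over candidate centers.

**The Score.** Put

$$\alpha=d/2,\qquad n=\lceil\alpha\rceil+1,\qquad \nu=\lceil\alpha\rceil+\alpha/2,\qquad y_*=4\alpha/e .$$

With $J_\nu$ the Bessel function of the first kind, define

$$f(y)=\Big(\frac{y_*}{y}\Big)^{\alpha/2}J_\nu(y),\qquad \bar f(y)=\min\Big\{1,\Big(\frac{y_*}{y}\Big)^{\alpha}\Big\},\qquad h=\frac{f+c_d\bar f}{4c_d^2}.$$

Here $c_d\ge1$ is polynomial in $d$ and is fixed in Lemma B.4. The score is

$$\psi(x)=h\big((1+1/d)\,y\big)\,e^{-y/d},\qquad y=\|x\|^2/2 .$$

Its truncation is $\psi_0(x)=\psi(x)\,\mathbb I\{\|x\|\le d^2\}$.

> **Algorithm 1.** Draw $U$ uniformly from the unit sphere. Run one of the following rules, each with probability $1/2$. Break ties in a fixed order.
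>
> **Cell rule.**
> 1. Partition $\mathbb R^d$ into cubes of side $1/(3d)$, and find a cube containing the most $X_k$. Let $w_0$ be its center.
> 2. With equal probabilities, output a uniform point of that cube or $w_0+\frac23U$.
>
> **Scan rule.**
> 1. Find $w_0\in d^{-2}\mathbb Z^d$ maximizing $S(w)=\sum_k\psi_0(X_k-w)$.
> 2. With equal probabilities, let $t$ be $0$, be $4d^{5/2}$, or be uniform on $[0,8d^3]$.
> 3. Output $w_0+V$, where $V=tU$.

**Behavior of the Score.** The score must detect clients that a model at $w$ could satisfy, against a much larger background of other clients. The oscillations of $J_\nu$ cancel most of the background's contribution. The random shift $V$ converts what remains into appeal.

**Why the Number of Clients Does Not Matter.** A scan can be misled when there are very many crowded locations. In that case, chance alone places many empirical means in one cube, and the cell rule satisfies a constant fraction of those clients.

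### 3.1 Appeal Guarantees

**Theorem 3.1 (Matching Upper Bound).** For all sufficiently large $d$, every $M$, and all $\theta_1,\dots,\theta_M$, Algorithm 1 satisfies $\mathbb EA(\widehat w)\ge \mathrm{OPT}/(d^C\Lambda_d)$. Consequently,

$$d^{-C}\Big(\frac{32}{27}\Big)^{d/4}\le\ \sup_M R(M,d)\ \le d^{C}\Big(\frac{32}{27}\Big)^{d/4}.$$

The proof is in Appendix B. In very high dimension, a weighted average of the local models does much better, because the server can certify from the data that it satisfies particular clients.

**Theorem 3.2 (Very High Dimension).** If $M\ge2$ and $d\ge M^2\log M$, then $R(M,d)\le C$.

The algorithm and proof are in Appendix C.

## 4 Related Work

### 4.1 Incentives in Federated Learning

The closest work is [1], which supplies the objective, the Gaussian example and the two-client guarantee. Donahue and Kleinberg [2] study optimal and stable coalitions in mean estimation. Tsoy et al. [3] give conditions under which private FL benefits every client, and Clinton et al. [4] study individually rational mechanisms for strategic agents. These works do not bound the best ratio achievable for the number of satisfied clients.

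### 4.2 Estimating and Covering Many Means

The probability that $\widehat w$ appeals to client $k$ is its Pitman closeness [5] relative to $X_k$. Sen, Kubokawa and Saleh [6] establish the Stein phenomenon under this criterion.

Blanchard, Fermanian and Marienwald [7] show that high dimension makes it easier to choose convex combinations of empirical means. They use a separate combination for each task. Theorem 3.2 builds on this idea and on Stein's unbiased risk estimate [8], but needs one combination that serves many clients at once.

Gao et al. [9] give algorithms and computational hardness results for covering probability mass, compared with the best ball. Their points are observed, whereas our means are hidden and our lower bounds allow unlimited computation.

Our lower bound uses the standard second-moment method for mixtures [10] and a sample compression argument [11]. Signed estimators of functionals of latent means are also classical; see Cai and Low [12]. Polyanskiy and Wu [13] develop the duality between such estimators and $\chi^2$ lower bounds.

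## 5 Concluding Remarks

In Gaussian mean estimation, no choice of surrogate extends the constant-share guarantee of [1] to all $M$ and $d$. The exact exponential rate of the loss is $(32/27)^{d/4}$. We have not determined the exponent of $M$ in the intermediate dimensions, nor whether an efficient algorithm can match Theorem 3.1. Our lower bounds also hold for the larger benchmark $\mathbb E\max_wA(w)$, but we prove the upper bounds only for OPT.

## A Lower Bound Proof

Throughout, $d$ is sufficiently large, $\alpha=d/2$, and $\varphi_s$ is the density of $\mathcal N(0,sI_d)$.

### A.1 Preliminaries

**Lemma A.1 (Appeal to a Gaussian Population).** Let $s\ge1$, $\theta\sim\mathcal N(0,sI)$ and $q_s=(4s/(1+s)^2)^\alpha$. Then $\mathbb Eg(\theta-w)\le q_s$ for every $w$. If $s\le2$, then also $\mathbb Eg(\theta)\ge c\,q_s/\sqrt d$.

*Proof.* With $t=(s-1)/(4s)$,

$$\mathbb Eg(\theta-w)\le\mathbb Ee^{t\|Z\|^2-t\|\theta-w\|^2}\le\big((1-2t)(1+2ts)\big)^{-\alpha}=q_s .$$

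Next, $\mathbb Eg(\theta)$ is the probability that a $\mathrm{Beta}(\alpha,\alpha)$ variable is below $x_0=1/(1+s)\in[1/3,1/2]$. Its density is at least $c\sqrt d\,(4x(1-x))^\alpha$. On $[x_0-1/d,x_0]$ this is at least $c\sqrt d\,q_s(1-3/d)^\alpha$. Integrate over that interval. ∎

**Lemma A.2 (Depth of Random Balls).** Consider $N$ independent random open balls in $\mathbb R^d$, possibly empty, each containing any given point with probability at most $q$. Let $D$ be the largest number of them with a common point. Then for $x\ge0$,

$$\mathbb P\big(D\ge2Nq+(d+1)(1+\log(N+1))+x\big)\le e^{-x}.$$

*Proof.* For a family $F$ of nonempty balls $B(z_k,r_k)$, let $w_F$ be the unique minimizer of $\max_{k\in F}(\|w-z_k\|^2-r_k^2)$. If the balls have a common point, they all contain $w_F$. At $w_F$, zero lies in the convex hull of the active gradients. By Carathéodory's theorem, $w_F=w_{F'}$ for a subfamily $F'$ of size at most $d+1$.

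There are at most $(N+1)^{d+1}$ such index sets. Fix one and condition on its balls. The number of other balls containing $w_{F'}$ is at least $t$ with probability at most $(1+(e-1)q)^Ne^{-t}\le e^{2Nq-t}$. A union bound finishes the proof. ∎

**Lemma A.3 (Hidden Subpopulation).** Let $1\le\tau\le2$ and $\beta\ge\tau$. Put

$$K=\left(\frac{4\tau^2(1+2\beta-\tau)}{\beta(1+\tau)^3}\right)^{d/4},\qquad N=\lceil1/q_\beta\rceil,\qquad L=\lceil K^2\rceil .$$

If $K\ge1$ and $M\ge LN$, then $R(M,d)\ge cK/(d^{3/2}\log(2LN))$.

*Proof.* Define

$$\kappa=\int\frac{\varphi_{1+\tau}^2}{\varphi_{1+\beta}}=\left(\frac{(1+\beta)^2}{(1+\tau)(1+2\beta-\tau)}\right)^{\alpha}\ge1,\qquad \varepsilon=(N\kappa)^{-1/2}.$$

Then $K=q_\tau/\sqrt{\kappa q_\beta}$. Since $1\le Nq_\beta\le2$, the number $K':=\varepsilon Nq_\tau$ lies in $[K,2K]$.

*The prior.* Form $L$ groups of $N$ clients, with centers $z_1,\dots,z_L$. Give each remaining client its own center and put its mean there. Draw $I$ uniformly from $[L]$. Each client in group $I$ is independently *special* with probability $\varepsilon$, in which case its mean is drawn from $\mathcal N(z_I,\tau I_d)$. Every other client in a group $i$ is *ordinary*, with mean drawn independently from $\mathcal N(z_i,\beta I_d)$. Taking $w=z_I$ in Lemma A.1 gives

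$$\mathbb E\,\mathrm{OPT}\ge cK/\sqrt d. \tag{1}$$

*The group cannot be found.* Fix an algorithm, and let $\widehat I$ index the center nearest to its output. Let $P_i$ be the law of the data given $I=i$, and $P_0$ the law with no special clients. Then

$$\mathbb E_0(dP_i/dP_0)^2=(1+\varepsilon^2(\kappa-1))^N\le e .$$

Two applications of Cauchy–Schwarz give

$$\mathbb P(\widehat I=I)\le\frac1L\sum_{i=1}^L\sqrt{e\,P_0(\widehat I=i)}\le\sqrt{e/L}\le\sqrt e/K .$$

*The algorithm's appeal.* Let $D_i$ be the largest number of ordinary clients of group $i$ satisfied by one model. Define $D'$ likewise for the special clients. Apply Lemma A.2 to the balls $B(\theta_k,\|Z_k\|)$, declaring a ball empty if its client has the other type. With $q=q_\beta$ and $q=\varepsilon q_\tau$ respectively, we obtain

$$\mathbb E\max_iD_i+\mathbb E(D'-2K')_+\le Cd\log(2LN).$$

Place the centers so far apart that, with probability at least $1-1/M$, every client's ball lies in the open Voronoi cell of its center. On this event,

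$$A(\widehat w)\le1+\max_iD_i+(D'-2K')_++2K'\,\mathbb I\{\widehat I=I\}.$$

The complementary event contributes at most $1$ in expectation. Hence $\mathbb EA(\widehat w)\le Cd\log(2LN)$ under the prior. A ratio guarantee valid on every instance survives averaging over the prior, so comparison with (1) proves the lemma. ∎

### A.2 Proof of Theorem 2.1

With $\tau=2$ we have $K=\Lambda_d\,(1-1/(2\beta))^{d/4}$.

For i), take $\beta=d$. Then $K\ge c\Lambda_d$, and $LN\le d^{d/2}$ for large $d$.

For ii), fix a large $\beta$. Then $\log(LN)=O_\beta(d)$, so eventually $LN\le M$. Apply Lemma A.3 and then let $\beta\to\infty$.

For iii), fix $\eta\in(0,1)$ and set $\tau=1+\delta$, $\beta=1+3\delta$, where $\delta^2=\frac23(1-\eta)(\log M)/d\to0$. Taylor expansion gives

$$\log K=\tfrac3{16}d\delta^2(1+o(1)),\qquad \log(1/q_\beta)=\tfrac98d\delta^2(1+o(1)).$$

Thus $K=M^{(1-\eta)/8+o(1)}$ and $LN=M^{1-\eta+o(1)}$. Apply Lemma A.3 and then let $\eta\to0$. ∎

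## B Upper Bound Proof

Lemmas B.1 and B.2 hold for every $d$. Elsewhere $d$ is sufficiently large. We write $a\lesssim b$ if $a\le d^Cb$, uniformly in all other variables, and $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$. Put $D=8d^3$.

### B.1 Preliminaries

Let $\Gamma_s$ denote a gamma variable of shape $s$ and scale $1$, and write $\mathbb E_jF=\mathbb EF(\Gamma_{\alpha+j})$. Let $p_j(\theta)=e^{-\lambda}\lambda^j/j!$ with $\lambda=\|\theta\|^2/2$. The Poisson representation of the noncentral chi-square law reads

$$\mathbb EF(\|\theta+Z\|^2/2)=\sum_{j\ge0}p_j(\theta)\,\mathbb E_jF. \tag{2}$$

Since $g(\theta)=\mathbb P(\Gamma_\alpha>\lambda)$ and $n-2\le\alpha\le n+1$, we also have

$$\sum_{j\le n-3}p_j(\theta)\le g(\theta)\le\sum_{j\le n}p_j(\theta). \tag{3}$$

We use three classical facts, valid for $\nu\ge0$:

$$|J_\nu(y)|\le1\quad(y\ge0),\qquad\quad |J_\nu(y)|\le e^{y\sinh\eta-\nu\eta}\quad(0<y\le\nu,\ \eta\ge0), \tag{4}$$

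$$\int_0^\infty y^\nu e^{-sy}J_\nu(y)\,dy=\frac{2^\nu\,\Gamma(\nu+\frac12)}{\sqrt\pi\,(1+s^2)^{\nu+1/2}}\qquad(\operatorname{Re}s>0). \tag{5}$$

For (4), see [14], where the second bound is stated with the minimizing $\eta$. For (5), see [15].

**Lemma B.1 (Distant Means).** Let $\delta>0$. If $\|x-w\|\le\delta$ and $\|\theta-w\|\ge8d\delta$, then

$$\mathbb P\big(\|w+4\sqrt d\,\delta U-\theta\|<\|x-\theta\|\big)\ge3/32 .$$

*Proof.* Let $r=\|\theta-w\|$, and let $U_1$ be the component of $U$ along $\theta-w$. We have $\mathbb EU_1^2=1/d$ and $\mathbb EU_1^4\le3/d^2$. By Paley–Zygmund and symmetry, $U_1\ge1/(2\sqrt d)$ with probability at least $3/32$. On that event,

$$\|w+4\sqrt d\,\delta U-\theta\|^2\le r^2+16d\delta^2-4r\delta\le r^2-2r\delta<(r-\delta)^2\le\|x-\theta\|^2 .\qquad∎$$

**Lemma B.2 (Cell Rule).** Let $T\ge1$ be the largest number of $X_k$ in one cube. The cell rule satisfies $\mathbb EA(\widehat w)\ge\frac3{64}\mathbb ET$.

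*Proof.* Condition on the cube containing each $X_k$. This determines the selected cube, whose circumradius is $\delta=1/(6\sqrt d)$. Consider a client in that cube.

If $\|\theta_k-w_0\|\ge8d\delta$, Lemma B.1 applies to the output $w_0+\frac23U$. Otherwise the log-density of $X_k$ varies by at most $2\delta\cdot9d\delta=1/2$ on the cube. Its conditional density is then at least $e^{-1/2}$ times the uniform density. By symmetry, an independent uniform point is closer to $\theta_k$ than $X_k$ is with probability at least $e^{-1/2}/2>3/32$.

In either case, the relevant output is used with probability $1/2$. ∎

Define

$$G(\theta)=\begin{cases}g(\theta),&\|\theta\|^2\le2d,\\[2pt] \big(4d/(e\|\theta\|^2)\big)^{\alpha},&\|\theta\|^2>2d.\end{cases}$$

**Lemma B.3 (Random Shift).** If $\|\theta\|\le D$, then $\mathbb Eg(\theta-V)\gtrsim G(\theta)\ge e^{-d^3/2}$.

*Proof.* Integrating the gamma density over $[d+1,d+2]$ and using Stirling's formula gives

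$$g(x)\gtrsim(2/e)^\alpha\quad\text{whenever }\|x\|\le\sqrt{2d}+1/d. \tag{6}$$

Hence $G(\theta)\ge e^{-Cd\log d}$ for $\|\theta\|\le D$, which proves the second inequality.

If $\|\theta\|^2\le2d$, the first inequality follows from $\mathbb P(V=0)=1/3$. Otherwise define an acute angle $\vartheta$ by $\sin\vartheta=\sqrt{2d}/\|\theta\|$. A spherical cap has at least the area of its base. So $U$ is within angle $\vartheta$ of $\theta$ with probability at least $\sin^{d-1}\vartheta/(2d)$. Independently, $t$ is within $1/d$ of $\|\theta\|\cos\vartheta$ with probability at least $1/(3dD)$. On both events, $\|tU-\theta\|\le\sqrt{2d}+1/d$. By (6),

$$\mathbb Eg(\theta-V)\gtrsim(2/e)^\alpha\sin^d\vartheta=G(\theta).\qquad∎$$

### B.2 The Bessel Score

Put $\ell_j=y_*^\alpha\,j!/\Gamma(\alpha+j+1)$. This sequence decreases, and Stirling's formula gives $\ell_n\approx1$.

**Lemma B.4 (Gamma Averages).** There is $1\le c_d\lesssim1$ such that $|h|\le1$, $\ \mathbb E_nh\gtrsim1/\Lambda_d$, and

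$$\mathbb E_jh^2\le\mathbb E_jh\lesssim\min\{1,\ell_j\}\qquad\text{for all }j\ge0 .$$

*Proof.* Let $I_\mu(s)=\int_0^\infty y^{\mu-1}e^{-sy}J_\nu(y)\,dy$, so that

$$a_j:=\mathbb E_jf=\frac{y_*^{\alpha/2}\,I_{j+\alpha/2}(1)}{\Gamma(\alpha+j)} .$$

Note that $3\alpha/2\le\nu\le3\alpha/2+1/2$ and $n+\alpha/2=\nu+1$.

*Step 1: $f^2\le\bar f$.* For $y\ge y_*$ this follows from $|J_\nu|\le1$. For $y<y_*<3\alpha/2$, write $y=3\alpha/(2\cosh\eta)$ with $\eta>0$. By (4),

$$\frac{\log|f(y)|}{\alpha}\le\frac12\log\frac{8\cosh\eta}{3e}-\frac32(\eta-\tanh\eta).$$

The right side has derivative $\frac12\tanh\eta\,(1-3\tanh\eta)$, so it is largest at $\tanh\eta=1/3$. There $\eta=\frac12\log2$ and $\cosh\eta=3/\sqrt8$, and its value is

$$\tfrac12\big(\tfrac32\log2-1\big)-\tfrac32\big(\tfrac12\log2-\tfrac13\big)=0 .$$

Thus $|f(y)|\le1$, as required.

*Step 2: $a_j>0$ for $j\le3\alpha/2$.* Let $\mu=j+\alpha/2\le2\alpha$. Multiply Bessel's equation by $y^{\mu-1}e^{-sy}$ and integrate by parts to get

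$$(1+s^2)I_\mu''+(2\mu+1)sI_\mu'+(\mu^2-\nu^2)I_\mu=0 .$$

Hence $v(s)=(1+s^2)^{\mu/2}I_\mu(s)$ satisfies

$$(1+s^2)v''+sv'=\Big(\nu^2-\frac{\mu(\mu-1)}{1+s^2}\Big)v .$$

For $s\ge1$ the bracket is at least $\frac94\alpha^2-2\alpha^2>0$, so $v$ has no positive local maximum in $(1,\infty)$.

As $y\to0$, $J_\nu(y)$ is asymptotic to a positive multiple of $y^\nu$. So as $s\to\infty$, $v(s)$ is asymptotic to a positive multiple of $s^{-\nu}$. If $v(1)\le0$, there would be a positive local maximum in $(1,\infty)$. Therefore $v(1)>0$.

*Step 3: $a_n\approx1/\Lambda_d$.* By (5) and Stirling's formula,

$$a_n=\frac{y_*^{\alpha/2}\,\Gamma(\nu+\frac12)}{\sqrt{2\pi}\,\Gamma(\alpha+n)}\approx\frac{(4\alpha/e)^{\alpha/2}\,(3\alpha/(2e))^{3\alpha/2}}{(2\alpha/e)^{2\alpha}}=\Big(\frac{27}{32}\Big)^{\alpha/2}.$$

*Step 4: $|a_j|\lesssim\ell_j$ for $j\ge n$.* Step 3 covers $j=n$, so let $j=n+k$ with $k\ge1$. Setting $s=1-z$ in (5) gives, for $|z|<1$,

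$$\sum_{i\ge0}\frac{I_{\nu+1+i}(1)}{i!}z^i=I_{\nu+1}(1)\Big(\frac2{2-2z+z^2}\Big)^{\nu+1/2}. \tag{7}$$

On the circle $|z|=r<1$,

$$|2-2z+z^2|^2=8\Big(\operatorname{Re}z-\frac{2+r^2}4\Big)^2+\frac{(2-r^2)^2}2 .$$

The minimum of $|2-2z+z^2|$ on this circle is therefore

$$m(r)=\begin{cases}1+(1-r)^2,&r\le2-\sqrt2,\\ (2-r^2)/\sqrt2,&r\ge2-\sqrt2 .\end{cases}$$

We claim that

$$H(r):=(1-r)\big(2/m(r)\big)^{3/2}\le\sqrt{32/27}. \tag{8}$$

On the first range, $H=s(2/(1+s^2))^{3/2}$ with $s=1-r$. This is largest at $s^2=1/2$, where it equals $\sqrt{32/27}$. On the second range,

$$(\log H)'=-\frac1{1-r}+\frac{3r}{2-r^2}<0,$$

because $2r^2-3r+2>0$. Since $H$ is continuous, (8) follows.

Now choose $r=k/j$. Stirling's formula gives $\binom jk r^k(1-r)^n\ge c/\sqrt n$. Since $n\ge\alpha+1$ and $1-r=n/j$,

$$k!\,r^{-k}\lesssim\frac{j!}{n!}(1-r)^n\le\frac{\Gamma(j)}{\Gamma(n)}(1-r)^\alpha .$$

Apply Cauchy's coefficient estimate to (7). Using $1\le2/m(r)\le\sqrt8$ and $\nu+\frac12\le\frac{3\alpha}2+1$,

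$$\frac{|a_j|}{a_n}\le\frac{\Gamma(\alpha+n)}{\Gamma(\alpha+j)}\,k!\,r^{-k}\Big(\frac2{m(r)}\Big)^{\nu+1/2}\lesssim\frac{\Gamma(\alpha+n)\Gamma(j)}{\Gamma(\alpha+j)\Gamma(n)}H(r)^\alpha\le\frac{\ell_j}{\ell_n}\Lambda_d .$$

With Step 3, this proves $|a_j|\lesssim\ell_j$.

*Step 5: choosing $c_d$.* For $j\ge n$,

$$\mathbb E_j\bar f\le y_*^\alpha\,\Gamma(j)/\Gamma(\alpha+j)\le2\ell_j .$$

For $j>3\alpha/2>y_*$, restricting the integral to $y\ge y_*$ gives

$$\mathbb E_j\bar f\ge\ell_j\,\mathbb P(\Gamma_j\ge y_*)\ge\ell_j\,\mathbb P(\Gamma_j\ge j)\ge c\,\ell_j .$$

By Steps 2 and 4, we can therefore choose $1\le c_d\lesssim1$ with $a_j\ge-(c_d-1)\mathbb E_j\bar f$ for all $j$.

Step 1 gives $(f+c_d\bar f)^2\le4c_d^2\bar f$. Hence $|h|\le1$ and

$$\mathbb E_jh^2\le\mathbb E_j\bar f/(4c_d^2)\le\mathbb E_jh .$$

Also $\mathbb E_nh\ge a_n/(4c_d^2)\gtrsim1/\Lambda_d$. Finally, $\mathbb E_jh\lesssim\ell_j$ holds for $j\ge n$ by the bounds above, and for $j<n$ because $\ell_j\ge\ell_n\approx1$. ∎

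**Lemma B.5 (Properties of the Score).** We have $|\psi(x)|\le e^{-\|x\|^2/(2d)}$. For every $\theta$ and $X\sim\mathcal N(\theta,I)$,

$$\mathbb E\psi(X)^2\le\mathbb E\psi(X),\qquad p_n(\theta)/\Lambda_d\ \lesssim\ \mathbb E\psi(X)\ \lesssim\ G(\theta).$$

*Proof.* The pointwise bound follows from $|h|\le1$. By (2) and a change of variables,

$$\mathbb E\psi(X)=\sum_jp_j(\theta)\,(1+1/d)^{-\alpha-j}\,\mathbb E_jh .$$

Since $e^{-2y/d}\le e^{-y/d}$, the same sum with $h^2$ in place of $h$ bounds $\mathbb E\psi(X)^2$. Lemma B.4 now gives the first inequality. All terms are nonnegative, and the term $j=n$ gives the lower bound.

For the upper bound, let $\lambda=\|\theta\|^2/2$. If $\lambda>d$, then

$$\mathbb E\psi(X)\lesssim\sum_jp_j\ell_j=\Big(\frac{y_*}\lambda\Big)^\alpha\sum_j\frac{e^{-\lambda}\lambda^{\alpha+j}}{\Gamma(\alpha+j+1)}=\Big(\frac{y_*}\lambda\Big)^\alpha\mathbb P(\Gamma_\alpha\le\lambda)\le G(\theta).$$

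If $\lambda\le d$ and $j\ge n$, consecutive terms $p_j\ell_j$ have ratio $\lambda/(\alpha+j+1)\le d/(d+2)$. Hence

$$\mathbb E\psi(X)\lesssim\sum_{j<n}p_j+\sum_{j\ge n}p_j\ell_j\lesssim\sum_{j\le n}p_j .$$

Since $p_{j+3}\le d^3p_j$, (3) bounds the last sum by $(1+d^3)g(\theta)$. ∎

### B.3 Proof of Theorem 3.1

*Step 1: some lattice point has a high expected score.* For $d\ge2$ we have $\varphi_1(x)\le e^{-\|x\|^2/2}\le g(x)$. Thus

$$\sum_k\varphi_1(x-\theta_k)\le\mathrm{OPT}\qquad\text{for every }x. \tag{9}$$

By convolution, the same holds for $\varphi_4$. For $\|x\|>d$, a Chernoff bound gives

$$g(x)\le2^\alpha e^{-\|x\|^2/4}\le(16\pi)^\alpha e^{-d^2/8}\varphi_4(x)\le\tfrac12\varphi_4(x).$$

So if $w^*$ attains OPT, the clients with $r_k:=\|\theta_k-w^*\|\le d$ contribute at least $\mathrm{OPT}/2$.

Let $z_0$ be a lattice point within $d^{-3/2}$ of $w^*$, and let $z_i=z_0+id^{-2}e_1$ for $0\le i\le d^3$. Put $r_0=\sqrt{2n}$. As a function of the radius, $\log p_n$ has derivative $2n/r-r$. It is therefore $(d+1)$-Lipschitz on $[r_0-1,d+1]$. There are two cases.

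- If $r_0\le r_k\le d$, the terms in (3) increase up to $j=n$. Hence $g(\theta_k-w^*)\le(n+1)p_n(\theta_k-w^*)\lesssim p_n(\theta_k-z_0)$.
- If $r_k<r_0$, then $\|\theta_k-z_i\|$ is within $d^{-3/2}$ of $r_0$ for some $i$. For that $i$, $p_n(\theta_k-z_i)\gtrsim1$.

Summing over $k$ and averaging over $i$, we find a lattice point $z$ with $\sum_kp_n(\theta_k-z)\gtrsim\mathrm{OPT}$. By Lemma B.5,

$$\mu:=\sum_k\mathbb E\psi(X_k-z)\gtrsim\mathrm{OPT}/\Lambda_d .$$

It remains to show that one of the two rules satisfies $\gtrsim\mu$ clients in expectation.

The variance of $\sum_k\psi(X_k-z)$ is at most $\mu$, by Lemma B.5. By (9), the expected absolute difference between this sum and $S(z)$ is at most

$$\mathrm{OPT}\int_{\|x\|>d^2}e^{-\|x\|^2/(2d)}dx\le\mathrm{OPT}\,e^{-d^3/4}(4\pi d)^\alpha\le\mu/100 .$$

Chebyshev's and Markov's inequalities give

$$\mathbb P(S(z)\ge\mu/2)\ge0.9\qquad\text{if }\mu\ge400. \tag{10}$$

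*Step 2: the score rarely overstates the appeal.* Define

$$u_k(w)=\mathbb P_V\big(\|w+V-\theta_k\|<\|Z_k\|\big),\qquad \xi_k(w)=\psi_0(X_k-w)/s_d-u_k(w),$$

where $s_d\ge32$ is chosen below. For fixed $w$, the variables $\xi_k(w)$ are independent and at most $1$.

Suppose $\|\theta_k-w\|>D$. Either $\psi_0(X_k-w)=0$, or Lemma B.1 with $\delta=d^2$ gives $u_k(w)\ge1/32$. In both cases $\xi_k(w)\le0$.

Suppose $\|\theta_k-w\|\le D$. For $|a|\le1$ and $0\le u\le1$,

$$e^{a-u}\le e^a(1-u/2)\le1+a+a^2-u/6 .$$

Moreover $|\psi-\psi_0|\le e^{-d^3/2}$. By Lemma B.5,

$$\mathbb Ee^{\xi_k(w)}\le1+\frac{2\,\mathbb E\psi(X_k-w)+e^{-d^3/2}}{s_d}-\frac{\mathbb Eu_k(w)}6 .$$

Lemmas B.3 and B.5 show that the right side is at most $1$ for a suitable $s_d\lesssim1$.

Consequently $\Xi(w)=\sum_k\xi_k(w)$ satisfies

$$\mathbb P(\Xi(w)\ge x)\le e^{-x},\qquad \Xi(w)\le\#\{k:\|\theta_k-w\|\le D\}. \tag{11}$$

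*Step 3: one of the rules succeeds.* Let $b=\lfloor\mu/(16s_dD^2)\rfloor$. If $b=0$, then $\mu\lesssim1$ and Lemma B.2 suffices. Assume $b\ge1$, so that $b\approx\mu$ and $\mu\ge400$. Call a lattice point *crowded* if at least $b$ true means lie within distance $D$ of it. The set of crowded points is finite and deterministic.

Suppose there are at least $e^{2bD^2}$ crowded points. A ball of radius $2D$ contains at most $(4Dd^2+1)^d\le e^{D^2}$ lattice points. We can therefore choose at least $e^{bD^2}$ crowded points more than $2D$ apart, with disjoint groups of $b$ nearby clients.

Each such client's empirical mean lands in the cube containing its group's lattice point with probability at least

$$(3d)^{-d}(2\pi)^{-\alpha}e^{-(D+1)^2/2}\ge e^{-D^2}.$$

By independence, $\mathbb P(T\ge b)\ge1-1/e$. By Lemma B.2, the cell rule satisfies $\gtrsim\mu$ clients in expectation.

Suppose instead there are fewer than $e^{2bD^2}$ crowded points. Apply the first part of (11) and a union bound to these points, and the second part to all others. With probability at least $0.9$, every lattice point has

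$$\Xi(w)\le4bD^2\le\mu/(4s_d).$$

Combining this with (10), with probability at least $0.8$ the maximizer $w_0$ satisfies

$$\sum_ku_k(w_0)=S(w_0)/s_d-\Xi(w_0)\ge\mu/(4s_d).$$

The left side is the scan rule's expected number of satisfied clients given the data. So the scan rule satisfies $\gtrsim\mu$ clients in expectation.

This proves the guarantee for Algorithm 1. The two-sided bound follows with Theorem 2.1 i). ∎

## C Proof for Very High Dimension

For a probability vector $\lambda$, write $v_\lambda=\sum_i\lambda_iv_i$. Define $X_\lambda$, $\theta_\lambda$ and $Z_\lambda$ in the same way.

### C.1 Preliminaries

**Lemma C.1 (One Average for Many Clients).** Let $K$ exceed a sufficiently large absolute constant, and let $v_1,\dots,v_K$ lie in the closed Euclidean unit ball. There is a probability vector $\lambda$ such that, for at least $cK$ indices $k$,

$$Q_k(\lambda):=\|v_\lambda-v_k\|^2+\|\lambda\|^2\le1-1/K .$$

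*Proof.* For $F\subseteq[K]$, let $\mathcal P_F$ be the set of probability vectors supported on $F$ with entries at most $2/|F|$. Call $F$ *good* if every $p\in\mathcal P_F$ admits a $\lambda$ with $\sum_kp_kQ_k(\lambda)\le1-1/K$.

If $F$ is good, the minimax theorem gives one $\lambda$ that works for all $p\in\mathcal P_F$. This $\lambda$ satisfies the desired inequality on at least half of $F$. Otherwise the uniform distribution on the violating indices would belong to $\mathcal P_F$.

For all $p$ and $\lambda$,

$$\sum_kp_kQ_k(\lambda)\le1-\|v_p\|^2+\|v_\lambda-v_p\|^2+\|\lambda\|^2. \tag{12}$$

If $\|v_p\|^2\ge3/K$ for all $p\in\mathcal P_{[K]}$, taking $\lambda=p$ shows that $[K]$ is good. We may therefore assume there is a $p^\circ$ with $\|v_{p^\circ}\|^2<3/K$ and $\|p^\circ\|^2\le2/K$. If at least half the vectors have norm at most $1/2$, then $\lambda=p^\circ$ proves the lemma.

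Otherwise choose $m=\lfloor\eta K\rfloor$ vectors of norm greater than $1/2$, where $\eta$ is a small absolute constant. Let $\zeta$ be standard Gaussian in their span. Each chosen vector has $\langle\zeta,v_k\rangle\ge1/2$ with probability at least $0.15$, while $\mathbb P(\|\zeta\|^2>20m)\le0.05$. So some $\zeta$ with $\|\zeta\|^2\le20m$ satisfies $\langle\zeta,v_k\rangle\ge1/2$ on a set $F$ of size at least $m/10$. For every $p\in\mathcal P_F$,

$$\|v_p\|^2\ge\frac1{80m},\qquad\|p\|^2\le\frac{20}m\le1600\|v_p\|^2 .$$

Take $\lambda=(1-t)p^\circ+tp$ with $t=1/6400$. Then

$$\|v_\lambda-v_p\|^2\le(1-t)\|v_p\|^2+\frac3{tK},\qquad \|\lambda\|^2\le\frac t2\|v_p\|^2+\frac4K .$$

The right side of (12) is at most $1-t/(160\eta K)+(3/t+4)/K$. For small enough $\eta$ this is at most $1-1/K$, so $F$ is good. ∎

### C.2 Proof of Theorem 3.2

Put $\Delta=C_1d/M\ge C_1\sqrt{d\log M}$, where $C_1$ is a large absolute constant. Say that a probability vector $\lambda$ *certifies* client $k$ if $\|X_i-X_k\|\le6\sqrt d$ for every $i$ in its support, and

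$$W_k(\lambda):=\|X_\lambda-X_k\|^2-2d(1-\lambda_k)\le-23\Delta .$$

With probability $1/2$, the server runs the cell rule. Otherwise it outputs $X_\lambda$ for a rational $\lambda$ that certifies the most clients.

By Lemma B.2, we may assume that OPT exceeds a large absolute constant. Then so does $M$, and $\Delta\le d$. Gaussian and chi-square tail bounds show that, with probability at least $1/2$, for all $i,j,k$,

$$\big|\langle Z_i,Z_j\rangle-d\,\mathbb I\{i=j\}\big|\le\Delta,\qquad|\langle\theta_i-\theta_k,Z_j\rangle|\le\Delta\|\theta_i-\theta_k\|/\sqrt d .$$

We work on this event.

*Certified clients are satisfied.* If $\lambda$ certifies $k$, then $\|\theta_i-\theta_k\|\le9\sqrt d$ on its support. For such $i\ne k$ we get $\langle X_i-X_k,Z_k\rangle\le-d+11\Delta$. Therefore

$$\|X_\lambda-\theta_k\|^2-\|Z_k\|^2=\|X_\lambda-X_k\|^2+2\langle X_\lambda-X_k,Z_k\rangle\le W_k(\lambda)+22\Delta<0 .$$

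*Many clients can be certified.* We have $g(x)\le1/(2M)$ when $\|x\|^2>d+\Delta$. So at least $\mathrm{OPT}/2$ means lie within $\sqrt{d+\Delta}$ of an optimal model $w^*$. Choose $K=\lfloor\mathrm{OPT}/(50C_1)\rfloor$ of them, and note that $d/K\ge50\Delta$.

Apply Lemma C.1 to $v_k=(\theta_k-w^*)/\sqrt{d+\Delta}$. It gives a $\lambda$ supported on these clients such that, for at least $cK$ of them,

$$\|\theta_\lambda-\theta_k\|^2+d\|\lambda\|^2\le(d+\Delta)(1-1/K)\le d-49\Delta .$$

Among the $K$ clients, $\|\theta_i-\theta_k\|\le3\sqrt d$ and $\|X_i-X_k\|\le6\sqrt d$. Hence

$$2\langle\theta_\lambda-\theta_k,Z_\lambda-Z_k\rangle\le12\Delta,\qquad\|Z_\lambda-Z_k\|^2\le d(\|\lambda\|^2-2\lambda_k+1)+4\Delta .$$

Adding these bounds gives $W_k(\lambda)\le-33\Delta$ for those $cK$ clients. A nearby rational probability vector with the same support still certifies them. The server therefore satisfies at least $c\,\mathrm{OPT}$ clients in expectation. ∎
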